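# Random Reshuffling up to the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth convex finite sums, the minimax error of the all-inner average of random reshuffling has been determined only for constant steps bounded away from the stability threshold $2/L$. Near the threshold, the best upper and lower bounds differ by powers of $2-\eta L$, and this gap was left open. We determine the error for every step $0<\eta\le 2/L$, every horizon $K$, every $n\ge2$, and all values $\bar L,L$ of the average and maximum smoothness. With $\alpha=\eta n\bar L$, it is

$$\Theta\Big(\frac{\Gamma D^2}{\eta nK}+\eta\sigma^2\min\{\alpha,1\}\big[K^{-1}+\Gamma^2\big]\Big),\qquad \Gamma=\min\Big\{\alpha K,\ \frac1{2-\eta\min\{L,n\bar L/2\}}\Big\}.$$

The blow-up near the threshold is real, but it requires two components that are both nearly unstable. For a prescribed list of smoothness constants, our bounds match when the largest constant is repeated and differ by at most a squared logarithm otherwise. We also determine the minimax error of every nonincreasing step schedule bounded by $3/(2L)$. All lower bounds hold in dimension at most two.

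## 1 Introduction

Random reshuffling runs stochastic gradient descent through a new random permutation of the data in each epoch. Its convergence has been studied extensively (Nagaraj et al., 2019; Mishchenko et al., 2020; Rajput et al., 2020; Safran & Shamir, 2020; Cha et al., 2023; Liu, 2026a).

Dewasurendra (n.d.) found the fixed-step minimax error of the average of all inner iterates. For $n\ge8$ convex $L$-smooth components, $\eta\le1/(6L)$ and $\alpha=\eta nL$, it has order

$$\min\Big\{LD^2,\frac{D^2}{\eta nK}\Big\}+\eta\sigma^2\min\{\alpha,1\}\Big[\frac1K+\min\{(\alpha K)^2,1\}\Big].\tag{1}$$

That paper asks for a law that distinguishes the average smoothness $\bar L$ from the maximum $L$. Liu (2026b) allows unequal constants and all steps $\eta<2/L$. With $\alpha=\eta n\bar L$ and $\alpha K\ge1$, the resulting bounds on the worst-case error $\mathfrak R$ are

$$\frac{D^2}{\eta nK}+\eta\sigma^2\min\{\alpha,1\}\ \lesssim\ \mathfrak R\ \lesssim\ \frac{D^2}{(2-\eta L)\eta nK}+\frac{\eta\sigma^2\min\{\alpha,1\}}{(2-\eta L)^2}.\tag{2}$$

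The discrepancy in $2-\eta L$ is left open there, both for reshuffling and for sampling with replacement.

One might expect averaging to remove the extra factors, because it cancels the oscillation of gradient descent on a quadratic. For finite sums it does not. We show that (1) extends to every stable step once $\min\{\alpha K,1\}$ is replaced by

$$\Gamma=\min\{\alpha K,1/\epsilon\},\qquad \epsilon=2-\eta\min\{L,n\bar L/2\}.\tag{3}$$

This gives three regimes.

| regime | distance term | stochastic term |
|---|---|---|
| $\alpha\le1$ | $\min\{\bar LD^2,D^2/(\eta nK)\}$ | $\eta\sigma^2\alpha\,[K^{-1}+\min\{(\alpha K)^2,1\}]$ |
| $\alpha\ge1$, $\ \alpha K\le1/\epsilon$ | $\bar LD^2$ | $\eta\sigma^2(\alpha K)^2$ |
| $\alpha\ge1$, $\ \alpha K\ge1/\epsilon$ | $D^2/(\epsilon\eta nK)$ | $\eta\sigma^2/\epsilon^2$ |

Call a component *stiff* if the step is close to its own stability threshold. Our lower bound uses stiff components that act as one-sided reflections. They build up an oscillation whose sign is biased, so it survives averaging. A second coordinate then converts this noisy instance into a noiseless one.

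Our upper bound compares each epoch with the epoch obtained by deleting one component. This separates the components well enough to show that a single stiff component costs at most logarithmic factors, even at $\eta=2/L$.

**Contributions.** Theorem 1 gives the minimax law for all $0<\eta\le2/L$, all horizons and all $(\bar L,L)$. It contains (1), answers the question about average smoothness, and closes the gap in (2) for these classes. Theorem 2 treats each list of smoothness constants separately. It shows that the blow-up is governed by the constants from the second largest onward, so neither side of (2) is sharp in general. Theorem 3 extends (1) to every nonincreasing schedule and every list of constants.

## 2 Setup

Let $n\ge2$ and $f=\frac1n\sum_{i=1}^nf_i$, where $f_i:\mathbb R^d\to\mathbb R$ is convex and $L_i$-smooth. We order the *profile* $\mathbf L=(L_1,\dots,L_n)$ so that $L_1\ge\dots\ge L_n\ge0$, and write $\bar L>0$ for its mean. Assume that $f$ has a minimizer $x^\star$, and put $\sigma_\star^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$.

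Epoch $k=1,\dots,K$ uses a step $\eta_k>0$ and an independent uniform permutation $\pi_k$:

$$x_{k,j+1}=x_{k,j}-\eta_k\nabla f_{\pi_k(j+1)}(x_{k,j})\quad(0\le j<n),\qquad x_{k+1,0}=x_{k,n}.$$

The output is the step-weighted all-inner average of Liu (2026a),

$$\bar x=\frac{\sum_k\eta_k\bar x_k}{\sum_k\eta_k},\qquad \bar x_k=\frac1n\sum_{j=0}^{n-1}x_{k,j}.$$

For a constant step, this is the output in (1) and (2).

Let $\mathfrak R(\mathbf L)$ be the supremum of $\mathbb E[f(\bar x)-f(x^\star)]$ over all dimensions and all instances with profile $\mathbf L$, $\|x_{1,0}-x^\star\|\le D$ and $\sigma_\star\le\sigma$. For $\bar L\le L\le n\bar L$, let $\mathfrak R(\bar L,L)$ be the supremum of $\mathfrak R(\mathbf L)$ over profiles with mean $\bar L$ and $L_1\le L$. The quantity in (1) is $\mathfrak R(L,L)$.

The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. We set $1/0=\infty$ and write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$ for a random vector $Z$.

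We use the following standard facts. A convex $a$-smooth function $\phi$, with $a>0$, satisfies

$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac1{2a}\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{4}$$

The map $x\mapsto x-\nabla\phi(x)$ is nonexpansive when $a\le2$. If $\min\phi=\phi(0)=0$, then

$$\phi(x)\le\langle\nabla\phi(x),x\rangle,\qquad\|\nabla\phi(x)\|^2\le a\langle\nabla\phi(x),x\rangle,\qquad\phi(x)\le2\phi(y)+a\|x-y\|^2.\tag{5}$$

## 3 The minimax law up to the stability threshold

All three theorems hold for every $n\ge2$, $K\ge1$ and $D,\sigma\ge0$. Their lower bounds use dimension at most two.

**Theorem 1 (Every stable constant step).** *Let $0<\bar L\le L\le n\bar L$ and $\eta_k=\eta\in(0,2/L]$. Put $\alpha=\eta n\bar L$ and define $\Gamma$ by (3). Then*

$$\mathfrak R(\bar L,L)\asymp\frac{\Gamma D^2}{\eta nK}+\eta\sigma^2\min\{\alpha,1\}\Big[\frac1K+\Gamma^2\Big].$$

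When $\bar L=L$ and $\eta\le1/(6L)$, we have $\Gamma\asymp\min\{\alpha K,1\}$ and recover (1). When $\bar L=L$ and $\eta=2/L$, the error is $\Theta(LD^2+n^2K^2\sigma^2/L)$.

The step range cannot be enlarged. For $\eta>2/L$, take $f_1(u)=Lu^2/2$, let the other components vanish, and start at $D$. The random position of $f_1$ in the last epoch alone gives $\operatorname{Var}(\bar x)\ge(\eta L-1)^{2K-2}D^2/(4K^2)$, which grows exponentially.

**Theorem 2 (A prescribed profile).** *Let $\eta_k=\eta\le2/L_1$ and $\alpha=\eta n\bar L\ge1$. Put $\epsilon_i=2-\eta L_i$, $\ell=\log(e\alpha)$, and*

$$\Gamma_r=\max_{r\le m\le n}\min\Big\{mK,\frac1{\epsilon_m}\Big\}\quad(r=1,2),\qquad \mathcal B(\gamma)=\frac{\gamma D^2}{\eta nK}+\gamma^2\eta\sigma^2.$$

*Then*

$$\mathcal B(\Gamma_2)\lesssim\mathfrak R(\mathbf L)\lesssim\mathcal B\big(\min\{\Gamma_1,\ell\,\Gamma_2\}\big).$$

The two sides match whenever $\epsilon_2\lesssim\epsilon_1$, and in particular when $L_1=L_2$. They always agree within a factor $O(\ell^2)$. If $L_2<L_1$, the error at $\eta=2/L_1$ is bounded uniformly in $K$, although the upper bound in (2) is infinite there. The case $\alpha\le1$ is covered exactly by the next theorem.

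**Theorem 3 (Nonincreasing schedules).** *Let $3/(2L_1)\ge\eta_1\ge\dots\ge\eta_K>0$. Put*

$$\alpha_k=\eta_kn\bar L,\qquad\delta_k=\min\{\alpha_k,1\},\qquad A=\sum_k\alpha_k,\qquad Q=\frac1{A^2}\sum_k\alpha_k^4,$$

*and let $R$ be the unique positive solution of*

$$R^2=\sum_k\alpha_k^2\min\{\delta_k,R\}.\tag{6}$$

*Then, for every profile,*

$$\mathfrak R(\mathbf L)\asymp\frac1{1+A}\Big[\bar LD^2+\frac{\sigma^2}{n\bar L}\,(Q+R^2)\Big].$$

*The upper bound holds for any schedule bounded by $3/(2L_1)$. The lower bound holds for any nonincreasing schedule bounded by $2/L_1$.*

As an example, take $\alpha_k=\alpha/\sqrt k$ with $\alpha\le1$ and $K\ge\alpha^{-2}$. Appendix F shows that the stochastic term has order

$$\frac{\sigma^2}{n\bar L}\cdot\frac{\alpha^3\log^2(e/\alpha)}{\sqrt K}.\tag{7}$$

The variable-step bound of Liu (2026b, Theorem 1 and Remark 2) has $\alpha^2$ in place of $\alpha^3\log^2(e/\alpha)$. For this schedule, the improvement therefore persists at arbitrarily long horizons.

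**Normalization.** Dividing the components by $n\bar L$ and multiplying the steps by $n\bar L$ leaves the iterates unchanged and rescales both sides of each theorem equally. In the proofs of Theorems 2 and 3 we therefore assume

$$\sum_iL_i=1,\qquad\eta_k=\alpha_k,\qquad\text{and write}\qquad\Phi=n(f-f(x^\star)),\qquad s=\sqrt n\,\sigma.$$

The function $\Phi$ is $1$-smooth. Theorem 2 compares $\alpha\,\mathbb E\Phi(\bar x)$ with $\gamma D^2/K+\gamma^2\nu^2$, where $\nu=\alpha s$. Theorem 3 compares $\mathbb E\Phi(\bar x)$ with $[D^2+s^2(Q+R^2)]/(1+A)$. Appendix F deduces Theorem 1 from the other two.

## 4 Upper bound: deletion and dissipation

Take $x^\star=0$. For an epoch with step $\alpha$, put $\nu=\alpha s$ and

$$\phi_i(x)=\alpha\big[f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle\big],\qquad b_i=\alpha\nabla f_i(0),\qquad a_i=\alpha L_i\le2.$$

The updates are the nonexpansive maps $x\mapsto x-\nabla\phi_i(x)-b_i$. We have $\sum_i\phi_i=\alpha\Phi$, $\sum_ia_i=\alpha$, $\sum_ib_i=0$ and $\sum_i\|b_i\|^2\le\nu^2$.

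A *pass* applies a nonempty subfamily of these maps in a uniform order $\pi$ that is independent of the starting point. Within a pass, we relabel its components $1,\dots,n$ and its states $x_0,\dots,x_n$. The sum $B=\sum_ib_i$ over a pass need not vanish.

Let $J_i$ be the number of predecessors of component $i$, and define

$$X_i=x_{J_i},\qquad H_i=\nabla\phi_i(X_i),\qquad G_i=H_i+b_i,\qquad e_i=\langle H_i,X_i\rangle,\qquad d_i=2e_i-\|H_i\|^2.$$

Put $\mathcal E=\sum_i\mathbb Ee_i$ and $\hat x=\frac1{n+1}\sum_{j=0}^nx_j$. An additional index $k$ will denote the epoch. By (5),

$$0\le\phi_i(X_i)\le e_i\le2\|X_i\|^2,\qquad\|H_i\|^2\le a_ie_i,\qquad d_i\ge(2-a_i)e_i\ge0.\tag{8}$$

For $i=\pi(j+1)$, expanding the square gives

$$\|x_{j+1}\|^2=\|x_j\|^2-d_i+\langle b_i,\,-2X_i+2H_i+b_i\rangle.\tag{9}$$

**Lemma 4 (Deletion).** *In any pass, with $\beta_j=\mathbb E\langle b_{\pi(j+1)}-B/n,\,x_j\rangle$,*

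- *(a)* $\frac1n\sum_{j<n}\mathbb E\phi_i(x_j)\le11\,\mathbb Ee_i+2a_i\|b_i\|^2$;
- *(b)* $\|\mathbb EX_i-\mathbb E\hat x\|\le\mathbb E\|G_i\|$;
- *(c)* $\sum_{j<n}|\beta_j|\le2\nu(\sqrt{2\mathcal E}+\nu)$;
- *(d)* $\mathbb E\|X_i\|^2\le54\max_{j\le n}\mathbb E\|x_j\|^2+6\nu^2$.

Summing (a) over a full epoch and using $a_i\le2\delta_k$ yields

$$\alpha_k\mathbb E\Phi(\bar x_k)\le11\,\mathcal E_k+4\delta_k\nu_k^2.\tag{10}$$

Let $S_j=\sum_{r\le j}b_{\pi(r)}$ and $y_j=x_j+S_j$. In a full epoch, $y_0=x_0$ and $y_n=x_n$.

**Lemma 5 (Dissipation).** *In a full epoch, for every $t\le n$,*

- *(a)* $\mathbb E\|x_t\|^2+\mathbb E\sum_{j\le t}d_{\pi(j)}\le\mathbb E\|x_0\|^2+9\nu\sqrt{\mathcal E}+5\nu^2$;
- *(b)* $\mathbb E\|x_n\|^2+\mathbb E\sum_id_i\le\mathbb E\|x_0\|^2+2\nu\sqrt{\alpha\mathcal E}$;
- *(c)* $\|y_t\|_2\le\|x_0\|_2+\nu\sum_ia_i$.

Both lemmas are proved in Appendix A. We use them first to obtain the bound $\mathcal B(\Gamma_1)$ in Theorem 2. Set

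$$\mathcal E_{\rm tot}=\sum_k\mathcal E_k,\qquad M=D^2+9\nu\sqrt{K\mathcal E_{\rm tot}}+5K\nu^2.$$

Summing Lemma 5(a) over epochs gives $\mathbb E\|x_{k,j}\|^2\le M$ for all $k,j$, and also $\sum_{k,i}\epsilon_i\mathbb Ee_{k,i}\le M$. Lemma 4(d) and (8) then give $\mathbb Ee_{k,i}\lesssim M$ for all $k,i$.

Let $m$ count the indices with $1/\epsilon_i>\Gamma_1$. If $m\ge1$, then $1/\epsilon_m>\Gamma_1\ge\min\{mK,1/\epsilon_m\}$, so $mK\le\Gamma_1$. Use the individual bound for these $m$ indices and the summed bound for the rest:

$$\mathcal E_{\rm tot}\lesssim mKM+\Gamma_1M\le2\Gamma_1M.$$

Since $\Gamma_1\ge1/2$, Young's inequality gives $\mathcal E_{\rm tot}\lesssim\Gamma_1D^2+\Gamma_1^2K\nu^2$. Convexity and (10) prove the bound $\mathcal B(\Gamma_1)$.

The next lemma removes all dependence on $\epsilon_1$.

**Lemma 6 (One stiff component).** *Under the hypotheses of Theorem 2, suppose $\epsilon_2>0$ and put $\gamma=\ell/\epsilon_2$. Then $\alpha\,\mathbb E\Phi(\bar x)\lesssim\gamma D^2/K+\gamma^2\nu^2$.*

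Appendix B proves it by showing that the other components move the iterate little. The gradients of the first component must then nearly cancel across epochs, and (4) turns this cancellation into a bound at the averaged point.

If $1/\epsilon_2\ge K$, then $\Gamma_2\ge K$ and hence $\Gamma_1=\Gamma_2$. Otherwise $\Gamma_2\ge1/\epsilon_2$, and Lemma 6 gives the bound $\mathcal B(\ell\Gamma_2)$. This proves the upper half of Theorem 2.

For Theorem 3, we apply Lemma 5(c) to epochs with $\delta_k>R$ and Lemma 5(a,b) to the others. Equation (6) balances the two costs. The details are in Appendix C.

## 5 Lower bound: reflection and drift

Each term may be attained by a separate instance. We also use dilation: replacing $f_i$ by $t^2f_i(\cdot/t)$ preserves smoothness, multiplies distances and $\sigma_\star$ by $t$, and multiplies the error by $t^2$.

**Reflection.** For $q=1-1/\rho$, consider the convex $(1+q)$-smooth functions

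$$F_\pm(u)=\frac{u^2}2\mp\Big(\frac q2\,u|u|+u\Big),\qquad F_\circ(u)=\frac{1+q}2\,u^2.$$

Their unit gradient steps are

$$u\mapsto\pm(q|u|+1),\qquad u\mapsto-qu.\tag{11}$$

We use $m\le n$ active components and set the others to zero. If $m=2$, take $F_+$ and $F_\circ$. If $3$ divides $m$, take $2m/3$ copies of $F_+$ and $m/3$ copies of $F_-$. Let $F=\sum_iF_i$ and $T=mK$.

**Lemma 7 (Biased oscillation).** *Let $\rho\ge256$ and $T\ge4\rho$. The minimizer $u^\star$ of $F$ lies in $[0,1/2]$ and satisfies $\sum_iF_i'(u^\star)^2\le4m$. Unit-step reshuffling started at $u^\star$ stays in $[-\rho,\rho]$, and its output satisfies*

$$\mathbb EF(\bar u)-F(u^\star)\gtrsim m\rho^2.$$

The mechanism is clearest when $3$ divides $m$. By (11), the magnitude of the iterate rises deterministically toward $\rho$, while its sign is positive with probability $2/3$.

**Lemma 8 (Noiseless lift).** *Under the same hypotheses, there are $m$ convex $(1+q)$-smooth functions $\widetilde F_i$ on $\mathbb R^2$ with $\min\widetilde F_i=\widetilde F_i(0)=0$, and a start of squared norm at most $21\rho T$, such that unit-step reshuffling with the other components zero gives $\mathbb E\sum_i\widetilde F_i(\bar x)\gtrsim m\rho^2$.*

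Both lemmas are proved in Appendix D. To deduce the lower half of Theorem 2, suppose first that $\Gamma_2\ge2048$, and let $m'\ge2$ attain the maximum defining $\Gamma_2$. Take $m=2$ if $m'=2$, and $m=3\lfloor m'/3\rfloor$ otherwise. Put $\rho=\Gamma_2/8$. Then

$$T\ge m'K/2\ge4\rho,\qquad 1+q=2-1/\rho\le2-\epsilon_{m'}\le\alpha L_i\quad(i\le m).$$

Hence $f_i=F_i/\alpha$ and $f_i=\widetilde F_i/\alpha$ both have the required profile. Dilating the first instance by $\nu/(2\sqrt m)$ gives $\alpha\,\mathbb E\Phi(\bar x)\gtrsim\rho^2\nu^2$. Dilating the second by $D/\sqrt{21\rho T}$ gives $\alpha\,\mathbb E\Phi(\bar x)\gtrsim\rho D^2/K$.

If $\Gamma_2<2048$, apply the lower half of Theorem 3 to the constant schedule. There $A=\alpha K\ge1$ and $R^2=K\alpha^2$, so it gives $D^2/K+\nu^2$, which suffices.

When $m=n$ is divisible by $3$, the proofs of Lemmas 7 and 8 use only that each update has type $+$ with probability $2/3$. They therefore apply unchanged to sampling with replacement. Thus the factors $(2-\eta L)^{-1}$ and $(2-\eta L)^{-2}$ are also necessary for averaged SGD.

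**Drift.** For Theorem 3, take $f_i=L_i\psi+\langle g_i,\cdot\rangle$ with $\sum_ig_i=0$, where $\psi$ is convex and $1$-smooth with $\min\psi=\psi(0)=0$. Then $\Phi=\psi$, whatever the profile. Put

$$\lambda=\frac1{64(1+A)}.$$

The quadratic $\psi(u)=\lambda u^2/2$ supplies the terms $D^2$ and $Q$. For $R^2$, we need epochs with very different steps to push in the same direction. Let

$$h(p)=\begin{cases}p^2/(2R),&|p|\le R,\\ |p|-R/2,&|p|>R,\end{cases}\qquad C=\{(p,w):w\le-h(p)\},$$

and define, for $x=(u,v)$,

$$\psi(x)=\frac14\max_{z\in C}\Big\{\langle z,x\rangle-\frac{\|z\|^2}2\Big\}+\frac\lambda2v^2.\tag{12}$$

**Lemma 9 (Drift).** *Let the schedule be nonincreasing, with $\alpha_1L_1\le2$ and $\alpha_1\le A/4$. Use (12) with $g_1=(1,0)$, $g_2=(-1,0)$ and all other $g_i=0$. Starting from the origin, $\mathbb E\psi(\bar x)\gtrsim\lambda R^2$.*

Here every fluctuation of $u$ increases $v$, and the restoring force $\lambda v$ is too weak to undo the increase. Appendix E proves the lemma and completes Theorem 3.

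## 6 Relation to earlier reshuffling results

The law (1), the $1/K$ term from averaging the permutation bridges $S_j$, and the nonmonotone dependence on the horizon are due to Dewasurendra (n.d.). Our term $Q$ is the weighted version of that bridge calculation.

The closest other work is Liu (2026b), which extends Liu (2026a). It proves the upper bound in (2). It also settles every profile when the step is constant, $\alpha K\ge1$ and $\eta L_1$ is bounded away from $2$. We claim neither result as new. The additions here are the lower bounds near the threshold, the finite-horizon caps including $\eta=2/L$, the improved upper bound with one stiff component, and the law for schedules, including short horizons for unequal constants. For sampling with replacement, upper bounds throughout $\eta<2/L$ are due to Cortild et al. (2025) and Attia et al. (2025).

Several tools have precedents. Lemma 4 is a deletion variant of stability arguments based on nonexpansiveness (Hardt et al., 2016; Nagaraj et al., 2019; Sherman et al., 2021; Liu, 2026a). The shift $y_j=x_j+S_j$ goes back to Mishchenko et al. (2020) and is the shadow sequence of Liu, Guo & Han (2026). Appendix B uses an earlier iterate as a comparator, as in Shamir & Zhang (2013), together with an exchangeability identity also used by Chen & Zhang (2026). Asymmetric piecewise quadratics appear in the lower bounds of Rajput et al. (2020), Cha et al. (2023) and Liu (2026b), where they produce a drift. In (11) they sustain an oscillation instead. Lemma 8 relies on the interpolation theorem of Taylor et al. (2017).

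Other recent work concerns the last iterate. Chen & Zhang (2026) and Liu, Guo & Han (2026) give upper bounds for reshuffling at steps within logarithmic factors of $1/L$. Grimmer & Shen (2026) give exact schedule-by-schedule bounds for SGD with an unbiased bounded-variance oracle.

## 7 Discussion

The largest smoothness constant determines where exponential divergence begins. The worst-case error just before that point depends on how many components are stiff, and it can blow up only if at least two are.

Three questions remain. For a prescribed profile with an isolated largest constant, we do not determine when the logarithm in Theorem 2 is needed. We have no matching law for nonmonotone schedules or for variable steps approaching $2/L_1$. Finally, all our results concern the all-inner average.

## Reproducibility statement

The appendices contain the remaining proofs. Apart from the standard facts in Section 2, the only result used without proof is the interpolation theorem stated in Appendix D. No claim rests on computation.

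## References

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

Z. Chen and Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.

D. Cortild, L. Ketels, J. Peypouquet, and G. Garrigos. Bias-optimal bounds for stochastic gradient descent. arXiv:2505.17965, 2025.

P. Dewasurendra. The missing horizon in random reshuffling. Manuscript, n.d.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

H. Liu, T. Guo, and C. Han. A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: Relaxed stepsize conditions and beyond. arXiv:2610.29166, 2026.

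Z. Liu. Random reshuffling dominates stochastic gradient descent. *COLT*, 2026a.

Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026b.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

S. Rajput, A. Gupta, and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020.

I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

U. Sherman, T. Koren, and Y. Mansour. Optimal rates for random order online optimization. arXiv:2106.15207, 2021.

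A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

## A Estimates for one pass

**Permutation moments.** Suppose $n\ge2$ and $\sum_ib_i=0$, and put $V=\sum_i\|b_i\|^2$. Distinct positions satisfy $\mathbb E\langle b_{\pi(r)},b_{\pi(r')}\rangle=-V/(n(n-1))$. Hence, for scalar weights with mean $\bar w$,

$$\mathbb E\Big\|\sum_rw_rb_{\pi(r)}\Big\|^2=\frac V{n-1}\sum_r(w_r-\bar w)^2.$$

In particular, $\mathbb E\|S_j\|^2\le V/2$. Taking $w_r=(n-r)/n$ shows that $\bar S=\frac1n\sum_{j<n}S_j$ satisfies

$$\mathbb E\bar S=0,\qquad\mathbb E\|\bar S\|^2=\frac{n+1}{12n}\,V.\tag{13}$$

Let $U_i=S_{J_i}$. One given component precedes $i$ with probability $1/2$, and two do with probability $1/3$. Therefore

$$\mathbb E\|U_i\|^2=\tfrac13\|b_i\|^2+\tfrac16\sum_{l\ne i}\|b_l\|^2\le\nu^2.\tag{14}$$

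For a general pass, subtracting $B/n$ from each $b_i$ gives $\mathbb E\|S_j\|^2\le\nu^2+\|B\|^2$.

**Proof of Lemma 4.** Let $z^i_0,\dots,z^i_{n-1}$ be the trajectory from $x_0$ with $i$ deleted from $\pi$. The position $J_i$ is uniform on $\{0,\dots,n-1\}$ and independent of this trajectory, and $X_i=z^i_{J_i}$. After the update by $i$, both trajectories apply the same nonexpansive maps. Thus

$$x_j=z^i_j\quad(j\le J_i),\qquad\|x_{j+1}-z^i_j\|\le\|G_i\|\quad(J_i\le j<n).\tag{15}$$

(a) By (5) and (15),

$$\sum_{j=0}^n\phi_i(x_j)\le3\sum_{j<n}\phi_i(z^i_j)+na_i\|G_i\|^2.$$

The sum on the right has expectation $n\,\mathbb E\phi_i(X_i)\le n\,\mathbb Ee_i$. Also $a_i\|G_i\|^2\le8e_i+2a_i\|b_i\|^2$.

(b) By (15), $(n+1)\hat x$ is within $n\|G_i\|$ of $X_i+\sum_{j<n}z^i_j$, whose expectation is $(n+1)\mathbb EX_i$.

(c) Independence gives $\mathbb E\langle b_{\pi(j+1)},x_j\rangle=\frac1n\sum_i\mathbb E\langle b_i,z^i_j\rangle$. Hence $\beta_j=\frac1n\sum_i\mathbb E\langle b_i,z^i_j-x_j\rangle$. By (15), $\|z^i_j-x_j\|\le\|G_i\|+\|G_{\pi(j+1)}\|$. Summing and applying Cauchy–Schwarz,

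$$\sum_j|\beta_j|\le2\nu\Big(\sum_i\mathbb E\|G_i\|^2\Big)^{1/2}\le2\nu(\sqrt{2\mathcal E}+\nu).$$

(d) Put $M=\max_j\mathbb E\|x_j\|^2$ and $j_0=\lfloor(n-1)/2\rfloor$. For $j\le j_0$, the event $J_i\ge j$ has probability at least $1/2$. Independence and (15) give $\mathbb E\|z^i_j\|^2\le2M$.

For $j>j_0$, use the event $J_i\le j_0$, which also has probability at least $1/2$. On it, $\|z^i_j\|\le\|x_{j+1}\|+2\|z^i_{J_i}\|+\nu$. The previous case then gives $\frac12\mathbb E\|z^i_j\|^2\le3(M+8M+\nu^2)$. Averaging over $j$ proves (d). ∎

**Proof of Lemma 5.** For (a), sum (9) over the first $t$ updates. Bound the terms $\langle b_i,X_i\rangle$ by Lemma 4(c) with $B=0$, and use $\sum_i\mathbb E|\langle b_i,H_i\rangle|\le\nu\sqrt{2\mathcal E}$. The total error is at most $6\sqrt2\,\nu\sqrt{\mathcal E}+5\nu^2$.

For $i=\pi(j+1)$, we have $y_j=X_i+U_i$ and $y_{j+1}=y_j-H_i$. Hence

$$\|y_{j+1}\|^2=\|y_j\|^2-d_i-2\langle H_i,U_i\rangle.$$

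By (8) and (14), $\sum_i\mathbb E|\langle H_i,U_i\rangle|\le\nu\sum_i\sqrt{a_i\mathbb Ee_i}\le\nu\sqrt{\alpha\mathcal E}$. This proves (b).

Finally, $\|y_{j+1}\|\le\|y_j-\nabla\phi_i(y_j)\|+a_i\|U_i\|\le\|y_j\|+a_i\|U_i\|$. Summing and using (14) proves (c). ∎

## B One stiff component

**Lemma 10 (Displacement).** *If $\alpha\ge1$ and $\ell=\log(e\alpha)$, every pass satisfies*

$$\max_{t\le n}\mathbb E\|x_t-x_0\|^2\lesssim\ell(\mathcal E+\nu^2)+\ell^2\|B\|^2.$$

*Proof.* Put $M=\max_t\|x_t-x_0\|_2$. For $j<n$, define

$$c_j=2\mathbb Ee_{\pi(j+1)}+2|\beta_j|+\mathbb E\|G_{\pi(j+1)}\|^2+4M\|B\|/n.$$

Lemma 4(c) gives $\sum_jc_j\lesssim\mathcal E+\nu^2+M\|B\|$.

Let $u\le j<n$ and $i=\pi(j+1)$. Convexity and $\phi_i\ge0$ imply

$$\|x_{j+1}-x_u\|^2-\|x_j-x_u\|^2\le2\phi_i(x_u)+2\langle b_i,x_u-x_j\rangle+\|G_i\|^2.$$

Given $x_0$ and the first $u$ entries of $\pi$, the indices $\pi(j+1)$ and $\pi(u+1)$ have the same law. Therefore $\mathbb E\phi_i(x_u)\le\mathbb Ee_{\pi(u+1)}$, and

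$$\mathbb E\langle b_i,x_u-x_j\rangle=\beta_u-\beta_j+\mathbb E\langle B/n,x_u-x_j\rangle.$$

The expected increment is thus at most $c_u+c_j$, so

$$\mathbb E\|x_t-x_u\|^2\le(t-u)c_u+\sum_{u\le j<t}c_j\qquad(u<t).\tag{16}$$

Let $w=\lceil n/(2\alpha)\rceil$. Partition the nonnegative integers into consecutive blocks $I_0,I_1,\dots$ of sizes $w,2w,4w,\dots$. Fix $t\le n$ and let $t\in I_p$. Then $2^p\le1+2\alpha$, so $p\lesssim\ell$.

For $l<p$, choose $t_l\in I_l$ minimizing $c_j$, and put $t_p=t$. Since $t_{l+1}-t_l\le3|I_l|$, we have $(t_{l+1}-t_l)c_{t_l}\le3\sum_{j\in I_l}c_j$. Cauchy–Schwarz and (16) give

$$\mathbb E\|x_t-x_{t_0}\|^2\le4p\sum_jc_j.$$

It remains to bound $x_0-x_{t_0}=S_{t_0}+\sum_{j<t_0}H_{\pi(j+1)}$, where $t_0<n/(2\alpha)\le n/2$. Split the last sum into martingale and predictable parts. The martingale part has second moment at most $2\mathcal E$. Write $\mathbb E_j$ for expectation given the history through $j$ updates. For $j<t_0$, (8) gives

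$$\|\mathbb E_jH_{\pi(j+1)}\|^2\le\mathbb E_j[a_{\pi(j+1)}]\,\mathbb E_j[e_{\pi(j+1)}]\le\frac{2\alpha}n\,\mathbb E_je_{\pi(j+1)}.$$

The predictable part therefore has second moment at most $t_0(2\alpha/n)\mathcal E\le\mathcal E$. Together with the bound on $S_{t_0}$ from Appendix A, this gives

$$M^2\lesssim\ell(\mathcal E+\nu^2+M\|B\|)+\|B\|^2.$$

Young's inequality finishes the proof. ∎

**Proof of Lemma 6.** Put $\Omega=\gamma D^2/K+\gamma^2\nu^2$, $\xi_k=x_{k,0}$ and $h_k=\nabla\phi_1(\xi_k)$. Define

$$\mathcal E'=\frac1K\sum_k\sum_{i\ge2}\mathbb Ee_{k,i},\qquad\omega^2=\ell\mathcal E'+\ell^2\nu^2,\qquad r=\max_{k\le K+1}\|\xi_k\|_2,\qquad\mathcal D=\sum_{k,i}\mathbb Ed_{k,i}.$$

We write $O_k$ for any sequence of random vectors with $\frac1K\sum_k\mathbb E\|O_k\|^2\lesssim\omega^2$.

*Step 1: the other components move the iterate little.* Condition on the set $P$ of predecessors of component $1$ in epoch $k$. This fixes $J_{k,1}=|P|$. The updates before and after component $1$ then form two passes, either of which may be empty. Their sums $B$ are $U_{k,1}$ and $-U_{k,1}-b_1$. The vector

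$$\Delta_{k,j}=x_{k,j}-\xi_k+\mathbf 1\{j>J_{k,1}\}H_{k,1}$$

is a sum of at most one displacement from each pass and possibly $-b_1$. Lemma 10 and (14) give

$$\mathbb E\max_j\mathbb E\big[\|\Delta_{k,j}\|^2\,\big|\,P\big]\lesssim\ell\sum_{i\ge2}\mathbb Ee_{k,i}+\ell^2\nu^2.$$

Since $\nabla\phi_1$ is $2$-Lipschitz, it follows that

$$\begin{gathered}X_{k,1}=\xi_k+O_k,\qquad H_{k,1}=h_k+O_k,\qquad\xi_{k+1}=\xi_k-h_k+O_k,\\ \hat x_k=\xi_k-\frac{n-J_{k,1}}{n+1}\,h_k+O_k,\qquad\bar x_k=\xi_k-\theta_kh_k+O_k,\end{gathered}\tag{17}$$

where $\theta_k=(n-1-J_{k,1})/n\in[0,1]$. Telescoping the third relation yields

$$\Big\|\sum_{k\le t}h_k\Big\|_2\lesssim r+K\omega\qquad(t\le K).\tag{18}$$

*Step 2: dissipation.* Sum (9) over epoch $k$ and use $\sum_ib_i=0$:

$$\mathbb E\|\xi_{k+1}\|^2-\mathbb E\|\xi_k\|^2+\sum_i\mathbb Ed_{k,i}=\sum_i\big\langle b_i,\ 2\mathbb E(\hat x_k-X_{k,i})+2\mathbb EH_{k,i}+b_i\big\rangle.$$

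By Lemma 4(b), a term with $i\ge2$ has absolute value at most $\|b_i\|(4\mathbb E\|H_{k,i}\|+3\|b_i\|)$. Over all epochs, these terms total $O(K\nu\omega)$.

The position $J_{k,1}$ is independent of $h_k$, and $\mathbb E[(n-J_{k,1})/(n+1)]=1/2$. By (17), the term with $i=1$ is therefore $\langle b_1,\mathbb Eh_k+\mathbb EO_k\rangle$. By (18), its partial sums over $k$ are $O(\nu r+K\nu\omega)$.

Hence $r^2+\mathcal D\lesssim D^2+\nu r+K\nu\omega$. Since $\nu\le\omega$, Young's inequality gives

$$r^2+\mathcal D\lesssim D^2+K\nu\omega.$$

Now $\mathcal D\ge\epsilon_2K\mathcal E'$ and $\ell\le2\gamma$, so $\omega^2\lesssim\gamma D^2/K+\gamma\nu\omega+\gamma^2\nu^2$. Applying Young's inequality again, with $\gamma\ge1/2$, we obtain

$$\omega^2+\frac{r^2+\mathcal D}K\lesssim\Omega.\tag{19}$$

*Step 3: the value at the average.* Lemma 4(a) gives $\sum_{i\ge2}\mathbb E\phi_i(\bar x)\lesssim\mathcal E'+\nu^2\lesssim\Omega$.

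For the first component, let $\bar X$ and $\bar H$ be the means of $X_{k,1}$ and $H_{k,1}$ over $k$. Two applications of (4) with $a=2$ give

$$\phi_1(\bar X)\le e_{k,1}-\tfrac14\|H_{k,1}\|^2+\langle\nabla\phi_1(\bar X),\bar X-X_{k,1}\rangle-\tfrac14\|H_{k,1}-\nabla\phi_1(\bar X)\|^2.$$

Average over $k$. The inner products cancel, and the mean of the last squared norm is at least $\frac1K\sum_k\|H_{k,1}\|^2-\|\bar H\|^2$. Thus

$$\phi_1(\bar X)\le\frac1{2K}\sum_kd_{k,1}+\frac14\|\bar H\|^2.$$

By (17)–(19), $\mathbb E\phi_1(\bar X)\lesssim\Omega$.

Finally, $\bar x-\bar X=\frac1K\sum_k(-\theta_kh_k+O_k)$. The $\theta_k$ have a common mean $\theta$, and the vectors $(\theta_k-\theta)h_k$ are martingale differences with second moment at most $4r^2$. With (18), this gives $\mathbb E\|\bar x-\bar X\|^2\lesssim r^2/K+\omega^2\lesssim\Omega$. The last inequality in (5) yields $\mathbb E\phi_1(\bar x)\lesssim\Omega$. ∎

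## C The upper bound for schedules

The right side of (6), divided by $R^2$, decreases strictly and continuously from $\infty$ to $0$. So $R$ exists and is unique. Put $I=\{k:\delta_k>R\}$. Then

$$\sum_{k\in I}\alpha_k^2\le R,\qquad\sum_{k\in I}\alpha_k\le1,\qquad\sum_{k\notin I}\alpha_k^2\delta_k\le R^2,\qquad\alpha_k\le R\quad(k\notin I).\tag{20}$$

The first and third bounds follow directly from (6). The second follows from the first, because $\alpha_k>R$ on $I$. The fourth follows from the definition of $I$ if $\alpha_k\le1$, and from the third otherwise. In particular, $\alpha_k^2\le R$ whenever $\alpha_k\le1$.

Let $r_k=\|x_{k,0}\|_2$ and $W=D+sR$. Since $a_i\le3/2$, we have $d_i\ge e_i/2$. Apply Lemma 5(a) if $\alpha_k\ge1$ and Lemma 5(b) otherwise, followed by Young's inequality and (10). This gives the first inequality below, with universal $c,C_0>0$. The second is Lemma 5(c).

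$$r_{k+1}^2+c\,\alpha_k\mathbb E\Phi(\bar x_k)\le r_k^2+C_0s^2\alpha_k^2\delta_k,\qquad r_{k+1}\le r_k+s\alpha_k^2.$$

Use the first outside $I$ and the second on $I$. By induction and (20),

$$r_k\le\Big(D^2+C_0s^2\sum_{l<k,\,l\notin I}\alpha_l^2\delta_l\Big)^{1/2}+s\sum_{l<k,\,l\in I}\alpha_l^2\lesssim W.$$

For $k\in I$, it follows that $r_{k+1}^2-r_k^2\lesssim Ws\alpha_k^2$. Telescoping over all epochs gives

$$\sum_{k\notin I}\alpha_k\mathbb E\Phi(\bar x_k)\lesssim W^2.\tag{21}$$

Now let $I'$ be any set of epochs with $A'=\sum_{k\in I'}\alpha_k\le1$. For $k\in I'$, Lemma 5(c) gives $\|y_{k,j}\|_2\le r_k+sR\lesssim W$. The vectors $\bar S_k$ are independent and centered, so (13) implies

$$\mathbb E\Big\|\frac1A\sum_{k\in I'}\alpha_k\bar x_k\Big\|^2\lesssim\Big(\frac{A'}A\Big)^2W^2+\frac{s^2}{A^2}\sum_{k\in I'}\alpha_k^4.\tag{22}$$

If $A\le1$, let $I'$ contain every epoch. Smoothness gives $\mathbb E\Phi(\bar x)\lesssim W^2+s^2Q$.

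If $A>1$, take $I'=I$. Then $\sum_{k\in I}\alpha_k^4\le R^2$, so (22) is $O(W^2/A^2)$. By convexity, $\Phi(0)=0$ and (21),

$$\mathbb E\Phi\Big(\frac1A\sum_{k\notin I}\alpha_k\bar x_k\Big)\lesssim\frac{W^2}A.$$

The last inequality in (5) gives $\mathbb E\Phi(\bar x)\lesssim W^2/A$. This proves the upper half of Theorem 3, without using monotonicity. ∎

## D The reflection lemmas

**Proof of Lemma 7.** For $u\ge0$,

$$F(u)=u^2-u\quad(m=2),\qquad F(u)=m\Big(\frac12-\frac q6\Big)u^2-\frac m3u\quad(3\mid m).$$

The minimizers are $1/2$ and $1/(3-q)$, respectively. In both cases $|F_i'(u^\star)|\le2$, and

$$F(u)-F(u^\star)\ge\tfrac m3(u-u^\star)^2\qquad(u\ge0).\tag{23}$$

Since $q\rho+1=\rho$, the maps (11) preserve $[-\rho,\rho]$.

Let $u_t$ be the state after $t$ active updates, for $0\le t\le T$. We claim that

$$\mathbb Eu_t\ge0\ \text{ for all }t,\qquad\mathbb Eu_t\ge\rho/32\ \text{ for odd }t\ge\rho+1.\tag{24}$$

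We use $q\ge1/2$, and $q^t\le1/2$ for $t\ge\rho$.

If $3\mid m$, then $|u_{t+1}|=q|u_t|+1$. So $|u_t|$ is deterministic and at least $\rho(1-q^t)$. For $t\ge1$, the sign is positive with probability $2/3$. Thus $\mathbb Eu_t=|u_t|/3$, which proves (24).

If $m=2$, the two equally likely orders give

$$(u_{2k+1},u_{2k+2})=\big(q|u_{2k}|+1,\ -q^2|u_{2k}|-q\big)\quad\text{or}\quad\big(-qu_{2k},\ q^2|u_{2k}|+1\big).$$

Hence $\mathbb Eu_{2k+2}=(1-q)/2$, so $\mathbb Eu_{2k}\in[0,1/2]$ for every $k\ge0$. Consequently,

$$\mathbb Eu_{2k+1}=\tfrac12\big(q\,\mathbb E|u_{2k}|+1-q\,\mathbb Eu_{2k}\big)\ge\tfrac14\mathbb E|u_{2k}|.$$

Also $|u_{2k+2}|\ge q^2|u_{2k}|+q$, which gives $|u_{2k}|\ge\frac\rho3(1-q^{2k})$. This proves (24) for $m=2$.

The positions of the zero components are independent of the relative orders of the active ones. In the list of $nK$ pre-update states, the multiplicity of $u_t$ is therefore independent of its value. For $t<T$, this multiplicity has mean at least $1+\frac{n-m}{m+1}\ge\frac n{2m}$.

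Since $T\ge4\rho$, at least $T/4$ odd integers lie in $[\rho+1,T-1]$. By (24),

$$\mathbb E\bar u\ge\frac1{2T}\sum_{t<T}\mathbb Eu_t\ge\frac\rho{256}.$$

Thus $\mathbb E\bar u-u^\star\ge\rho/512$. Jensen's inequality and (23) finish the proof. ∎

For Lemma 8 we use the following result.

**Interpolation theorem** (Taylor et al., 2017, Theorem 4 with $\mu=0$). *Let $a>0$ and let $(x_r,g_r,v_r)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be a finite family. There is a convex $a$-smooth function with value $v_r$ and gradient $g_r$ at each $x_r$ if and only if, for all $r,r'$,*

$$v_r\ge v_{r'}+\langle g_{r'},x_r-x_{r'}\rangle+\frac1{2a}\|g_r-g_{r'}\|^2.$$

**Proof of Lemma 8.** Put $a=1+q$ and $\tau=\sqrt{5\rho/T}$, so that $\tau^2\le5/4$. For each active component, let

$$\Lambda_i(u,w)=F_i(u)+\tau w-2\rho.$$

Run reshuffling on these functions from $(u^\star,2\tau T)$, whose squared norm is at most $21\rho T$. The first coordinate evolves as in Lemma 7. The second decreases by $\tau$ at each active update. All possible iterates and outputs therefore form a finite set

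$$\mathcal X\subset[-\rho,\rho]\times[\tau T,2\tau T].$$

We keep the values and gradients of $\Lambda_i$ on $\mathcal X$, and add the origin with value and gradient zero. Pairs within $\mathcal X$ satisfy the interpolation inequalities by (4).

For the pairs involving the origin, write $F_i(u)=\phi(u)+bu$. Here $|b|\le1$, and $\phi$ is nonnegative, convex, $a$-smooth and positively homogeneous of degree two. Thus $u\phi'(u)=2\phi(u)$, $|\phi'(u)|\le a|u|$ and $\phi'(u)^2\le2a\phi(u)$. At $x=(u,w)\in\mathcal X$,

$$\frac{\|\nabla\Lambda_i(x)\|^2}{2a}=\frac{(\phi'(u)+b)^2+\tau^2}{2a}\le\phi(u)+\rho+\frac98\le\phi(u)+2\rho.$$

Since $\tau w\ge\tau^2T=5\rho$, we also have

$$\Lambda_i(x)\ge\phi(u)+2\rho,\qquad\langle\nabla\Lambda_i(x),x\rangle-\Lambda_i(x)=\phi(u)+2\rho.$$

These two displays give both interpolation inequalities between $x$ and the origin.

Let $\widetilde F_i$ be an interpolant. It is minimized at the origin with value zero. Its gradient agrees with that of $\Lambda_i$ on $\mathcal X$, so every trajectory is unchanged. At the output $\bar x=(\bar u,\bar w)$,

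$$\sum_i\widetilde F_i(\bar x)=F(\bar u)+m(\tau\bar w-2\rho)\ge F(\bar u)+3m\rho\ge F(\bar u)-F(u^\star),$$

because $F(u^\star)\ge-m/2$. Lemma 7 completes the proof. ∎

## E The lower bound for schedules

**Proof of Lemma 9.** The maximum in (12) is the conjugate of a $1$-strongly convex function. It is therefore convex and $1$-smooth, and its gradient is the projection onto $C$. It is nonnegative and vanishes at the origin, because $0\in C$. Hence $\psi$ is admissible.

If $v\ge0$, the projection of $(u,v)$ is a boundary point $(p,-h(p))$. The normal direction there is $(h'(p),1)$, so

$$u=p+(v+h(p))h'(p).$$

Thus $p$ has the sign of $u$ and $|p|\le|u|$. If also $v\le R$, then $|u|\le3|p|$, since $|h'(p)|\le\min\{|p|/R,1\}$ and $h(p)\le|p|$.

In epoch $k$, put $a_i=\alpha_kL_i\le2$. An update by component $i$ multiplies $u$ by a factor in $[1-a_i/4,1]$. Components $1$ and $2$ then shift $u$ by $-\alpha_k$ and $+\alpha_k$, respectively. The second coordinate follows

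$$v\mapsto(1-\lambda a_i)v+\tfrac14a_ih(p),$$

so it stays nonnegative. Call $\frac14a_ih(p)$ the *push* of the update. Since $\lambda A\le1/2$, the current value of $v$ always lies between half the total push so far and the total push.

*One epoch.* If $|u|\ge\alpha_k/2$ at the start of epoch $k$, select the updates up to and including the first of the components $1,2$. Otherwise, select the updates after the first of them, up to and including the second. In both cases, the selected segment starts with $|u|\ge\alpha_k/2$ and contains no shift before its last update.

Let $P_k\le1$ be the sum of $L_i$ over this segment. Given the start of the epoch, each component belongs to the segment with probability at least $1/3$. Hence $\mathbb EP_k\ge1/3$.

Consider the updates whose predecessors within the segment have $\sum a_i\le1$. Their own $a_i$ sum to at least $\min\{\alpha_kP_k,1\}\ge\delta_kP_k$. Each is evaluated at a point with $|u|\ge3\alpha_k/8$. If $v\le R$ throughout the epoch, they all have $|p|\ge\alpha_k/8$.

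Since $h(p)\ge\frac12\min\{p^2/R,|p|\}$, the push in the epoch is then at least

$$\frac{P_k\,\delta_k\alpha_k\min\{\alpha_k,R\}}{512R}=\frac{P_k\,\alpha_k^2\min\{\delta_k,R\}}{512R}.$$

The equality is immediate for $\alpha_k\le1$. For $\alpha_k>1$, (20) gives $k\notin I$ and $R\ge\alpha_k$, so it holds again.

*All epochs.* Let $k_0$ be the first index with $\sum_{k\le k_0}\alpha_k\ge A/2$. This sum is at most $3A/4$. Define

$$Z=\frac1R\sum_{k\le k_0}P_k\,\alpha_k^2\min\{\delta_k,R\}\le R.$$

The sequence $\alpha_k\min\{\delta_k,R\}$ is nonincreasing. Its $\alpha_k$-weighted mean over $k\le k_0$ is therefore at least its weighted mean over all epochs. By (6), $\sum_{k\le k_0}\alpha_k^2\min\{\delta_k,R\}\ge R^2/2$, so $\mathbb EZ\ge R/6$.

The total push through epoch $k_0$ is always at least $Z/512$. Indeed, either it exceeds $R\ge Z$, or $v\le R$ throughout and the one-epoch bound applies. The later epochs carry at least a quarter of the output weight, so $\bar v\ge Z/4096$. Hence

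$$\mathbb E\psi(\bar x)\ge\frac\lambda2(\mathbb E\bar v)^2\gtrsim\lambda R^2.\qquad∎$$

**Completing Theorem 3.** Take $\psi(u)=\lambda u^2/2$ and $g_i=0$, and start at $D$. Every iterate is at least $(1-\lambda A)D\ge D/2$. This gives the term $\lambda D^2$.

For the stochastic term, suppose first that $R^2\le64Q$. Use the same quadratic, start at zero, and choose centered $g_i$ with $\sum_ig_i^2=s^2$. By (20), $\sum_k\alpha_k^2\le(1+A)R$. Lemma 5(c), applied with the smoothness constants $\lambda a_i$, gives

$$\|y_{k,j}\|_2\le\lambda s\sum_l\alpha_l^2\le\frac{sR}{64}\le\frac{s\sqrt Q}8.$$

By (13) and independence, $\|A^{-1}\sum_k\alpha_k\bar S_k\|_2\ge s\sqrt{Q/12}$. Therefore $\|\bar x\|_2\ge s\sqrt Q/8$, and $\mathbb E\psi(\bar x)\gtrsim\lambda s^2(Q+R^2)$.

If instead $R^2>64Q$, then

$$64\,\alpha_1^4/A^2<R^2\le\sum_k\alpha_k^2\le\alpha_1A,$$

so $\alpha_1<A/4$. Lemma 9, dilated by $s/\sqrt2$, gives $\mathbb E\Phi(\bar x)\gtrsim\lambda s^2R^2\gtrsim\lambda s^2(Q+R^2)$. ∎

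## F Completing Theorem 1 and the example

We return to the original units.

**The case $\alpha\le1$.** Every admissible profile has $\eta L_1\le\alpha\le1$, so Theorem 3 applies. For a constant step, $A=\alpha K$ and $Q=\alpha^2/K$. Equation (6) gives $R=\alpha^2K$ if $\alpha K\le1$, and $R^2=\alpha^3K$ otherwise. Hence

$$\frac{Q+R^2}{1+A}\asymp\alpha^2\Big[\frac1K+\min\{\alpha K,1\}^2\Big],\qquad\frac{\bar LD^2}{1+A}\asymp\frac{\min\{\alpha K,1\}D^2}{\eta nK}.$$

Here $\epsilon\in[3/2,2]$, so $\Gamma\asymp\min\{\alpha K,1\}$. Since $\alpha^2/(n\bar L)=\eta\alpha$, this is the claimed law.

**The case $\alpha\ge1$.** Now $\Gamma\ge1/2$, so we must show $\mathfrak R(\bar L,L)\asymp\mathcal B(\Gamma)$. Put $L'=\min\{L,n\bar L/2\}$, and note that $L'\ge\bar L$.

For the lower bound, let $m=\lfloor n\bar L/L'\rfloor$, so that $2\le m\le n$. Choose the profile with $m$ entries equal to $L'$, any remainder in one further entry, and zeros elsewhere. Then $\epsilon_m=\epsilon$ and $m\ge\alpha/(2\eta L')\ge\alpha/4$. Thus $\Gamma_2\ge\Gamma/4$, and Theorem 2 applies.

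For the upper bound, take any admissible profile. If $\eta L_m\ge1$, then $m\le\alpha$. Otherwise $1/\epsilon_m\le1$. In either case $\min\{mK,1/\epsilon_m\}\le\alpha K$, so $\Gamma_2\le\Gamma_1\le\alpha K$. Since $L_2\le L'$, it follows that $\Gamma_2\le\Gamma$.

If $L\le n\bar L/2$, then also $L_1\le L'$ and $\Gamma_1\le\Gamma$. If $L>n\bar L/2$, then $\alpha<2\eta L\le4$ and $\ell\,\Gamma_2\le3\Gamma$. In both cases Theorem 2 gives $\mathfrak R(\mathbf L)\lesssim\mathcal B(\Gamma)$. ∎

**Derivation of (7).** For $\alpha_k=\alpha/\sqrt k$, equation (6) reads $R=\Psi(R)$, where

$$\Psi(r)=\sum_{k\le K}\frac{\alpha^2}k\min\Big\{\frac\alpha{r\sqrt k},1\Big\}$$

is nonincreasing. For $\alpha^2\le r\le\alpha$, splitting the sum at $(\alpha/r)^2\le K$ gives $\Psi(r)\asymp\alpha^2\log(e\alpha/r)$.

Hence $r_0=\alpha^2\log(e/\alpha)$ satisfies $\Psi(r_0)\asymp r_0$. By monotonicity, $R$ lies between $r_0$ and $\Psi(r_0)$, so $R\asymp r_0$. Finally, $A\asymp\alpha\sqrt K\ge1$ and $Q\lesssim\alpha^4\lesssim R^2$. Theorem 3 gives (7).
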